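# Tight Latent-Dimension Bounds for Hierarchical Distance Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical distance decomposition recovers long-range Minimum Action Distances from a model that is accurate only at short range. We ask how much smaller this allows the model's latent space to be, and give tight worst-case answers for the asymmetric distance head used with the method. In $n$-state environments of polynomial growth, the required dimension falls from $\Theta(n)$ to $\Theta(\log n)$. If the method's landmark graphs have bounded degree at every spacing, it falls from $\Theta(\log n)$ to $\Theta(\log\log n)$. The remaining growth is caused by irreversibility: in the two smaller bounds, $n$ can be replaced by the largest cost of undoing one action. Our lower bounds show that the embedding theorems of Assouad and of Krauthgamer and Lee fail for directed distances, even when accuracy is required at a single scale.

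## 1 Introduction

The *Minimum Action Distance* (MAD) from one state to another is the length of a shortest action sequence connecting them. It is usually approximated by encoding states as vectors and applying an asymmetric distance head (Steccanella et al., 2026a). Such models tend to degrade at long range. *Hierarchical distance decomposition* (Steccanella et al., 2026b) therefore keeps only their short-range predictions and chains these through a graph of landmark states.

Limited model capacity is one of the motivations for the method, but its analysis assumes that a locally accurate model is available. It is not clear that such a model can be much smaller than a globally accurate one. Local accuracy forbids false shortcuts, so it still constrains every pair of states. How many latent dimensions does local accuracy require?

If every action can be undone in one step and the environment has polynomial growth, classical embedding theorems show that a constant number suffices. We show that irreversible actions change the answer, and we determine it up to constant factors.

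| Environments with at most $n$ states | Flat model with constant distortion | Locally accurate base model |
|---|---|---|
| Polynomial growth | $\Theta(n)$ | $\Theta(\log n)$ |
| Sparse landmark graphs | $\Theta(\log n)$ | $\Theta(\log\log n)$ |

*Table 1: Worst-case latent dimension at a fixed local horizon. In both classes the hierarchy gives an exponential saving.*

We contribute: (1) locally exact models of dimension $O(\log\Lambda)$ and $O(\log\log\Lambda)$ for the two classes, where $\Lambda<n$ is the largest cost of undoing an action (Theorem 1); (2) matching lower bounds, which are our main result and already hold in a corridor with one-way shortcuts (Theorem 2); and (3) tight bounds for flat models, for comparison (Theorem 3).

## 2 Related Work

**Embeddings of bounded dimension.** Assouad (1983) embeds the square root of a doubling metric with bounded dimension and distortion. Krauthgamer and Lee (2007) map undirected graphs of polynomial growth injectively into grids of bounded dimension. Bernshteyn and Yu (2023) strengthen this to a coarse embedding, which we use. Abraham et al. (2009) study low-dimensional embeddings that preserve distances to near neighbours, and Neiman (2016) embeds doubling metrics in $\ell_\infty$. Jain and Tu (2026) show that preserving only the pairs in a prescribed bounded-degree graph can be as hard as preserving all pairs. These results all concern symmetric distances.

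**Directed representations.** Wang and Isola (2022) prove universality for an asymmetric head, and Mémoli et al. (2018) study the distortion of quasimetric embeddings. Gottlieb and Ozeri (2019) define one-sided doubling constants. With separate source and target encoders, bounded-degree relations have robust representations of dimension $O(\log n)$ (Bhattacharjee and Dasgupta, 2020), and reachability at treewidth $t$ has a representation of dimension $O(t\log n)$ (Gokhale et al., 2026). In order theory, the dimension of a poset is bounded in terms of its comparability degree (Füredi and Kahn, 1986), but is unbounded for planar posets (Kelly, 1981).

**Relation to our work.** The theorems of Krauthgamer–Lee and Füredi–Kahn bound dimension by neighbourhood sizes, in the symmetric and the order-theoretic setting respectively. We show that no such bound holds for directed distances. Our upper bounds adapt known tools: coloured nets from Assouad, labels at repeatedly squared scales from Krauthgamer and Lee, and distances to random sets from Bourgain (1985). Krauthgamer and Lee also use expanders for lower bounds. What is new here is that one-way transitions can impose the constraints of an expander while keeping all neighbourhoods small, and that this effect can be repeated at $\log\log n$ scales.

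## 3 Problem Setting

An *environment* is a strongly connected directed graph on a set $\mathcal S$ of $n\ge2$ states, whose arcs are the possible transitions. Its MAD $d^*$ is the directed shortest-path distance. Logarithms are to base 2, and $z^+=\max(z,0)$. We write
$$\bar d(x,y)=\max\bigl(d^*(x,y),d^*(y,x)\bigr),\qquad N(x,r)=\{y:\min(d^*(x,y),d^*(y,x))\le r\},$$
and $\operatorname{vol}(r)=\max_x|N(x,r)|$. The *undo cost* $\Lambda$ is the maximum of $d^*(y,x)$ over transitions $x\to y$.

A *model of dimension* $k$ is an arbitrary map $\phi:\mathcal S\to\mathbb R^k$ followed by the head $d_{\rm simple}$ of Steccanella et al. (2026a):
$$d_\phi(x,y)=h\bigl(\phi(x)-\phi(y)\bigr),\qquad h(z)=\alpha\max_i z_i^++\frac{1-\alpha}{k}\sum_i z_i^+ .$$
Here $\alpha\in(0,1]$ is fixed. The function $h$ is monotone and subadditive, and $\alpha\max_i z_i^+\le h(z)\le\max_i z_i^+$.

The model has *distortion* $D$ if $d^*\le d_\phi\le Dd^*$. It is *$(R,\varepsilon)$-accurate* if, for all $x,y$,
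$$\min\bigl(d_\phi(x,y),d^*(x,y)\bigr)\le R\quad\Longrightarrow\quad|d_\phi(x,y)-d^*(x,y)|\le\varepsilon .$$
This is the local accuracy condition of Steccanella et al. (2026b), with $R=\kappa\delta$ for landmark spacing $\delta$ and edge multiplier $\kappa$.

Run with exact distances on all of $\mathcal S$, their landmark rule returns a *$\delta$-net* $\mathcal C$. This means that distinct landmarks have $\bar d>\delta$, and every state is *covered* by a landmark with $\bar d\le\delta$. The in- and out-neighbours of $c$ in the landmark graph are the landmarks in $N(c,\kappa\delta)$. We consider two classes of environments.

**Assumption 1 (Polynomial growth).** $\operatorname{vol}(r)\le Cr^\rho$ for all $r\ge1$.

**Assumption 2 (Sparse landmarks).** For all $x$ and $r>0$, the set $N(x,2r)$ is contained in a union of $K$ sets of $\bar d$-diameter at most $r$.

When $d^*$ is symmetric, Assumption 2 is the usual doubling condition. In general, it says that the landmark graphs have bounded degree.

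**Proposition 1.** *Under Assumption 2, every $\delta$-net satisfies $|\mathcal C\cap N(x,\kappa\delta)|\le K^{\lceil\log\kappa\rceil}$ for $\kappa>1$, and Assumption 1 holds with constants depending on $K$. Conversely, Assumption 2 holds if for every $\delta$ some $\delta$-net has $|\mathcal C\cap N(c,6\delta)|\le K$ for all $c\in\mathcal C$.*

*Proof.* Iterating Assumption 2 covers $N(x,2^j\delta)$ by $K^j$ sets of $\bar d$-diameter at most $\delta$. Each contains at most one landmark. For $\delta=1/2$ every state is a landmark, which gives Assumption 1. Conversely, if $c$ covers $x$, then each state of $N(x,4\delta)$ is covered by a landmark in $N(c,6\delta)$. The states covered by one landmark have $\bar d$-diameter at most $2\delta$. ∎

## 4 Constructing a Locally Exact Model

In this section $\alpha=1$, $R$ is a positive integer, and $T=R+1$. Call $f:\mathcal S\to\mathbb R$ *admissible* if $f(x)-f(y)\le d^*(x,y)$ for all $x,y$. It is enough to check this on transitions. Say that $f$ *resolves* $(x,y)$ if
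$$f(x)-f(y)\ge\min\bigl(d^*(x,y),T\bigr).$$
Admissible functions that together resolve every pair are the coordinates of an $(R,0)$-accurate model. We use a different family for each of three ranges.

### 4.1 Short Range

**Lemma 1.** *Let $\nu=\operatorname{vol}(T)$. Any set of pairs in which each state occurs at most $w$ times is resolved by $O(\nu\log(\nu w))$ admissible functions.*

*Proof.* Put each state in a set $A$ independently with probability $1/\nu$. The function $\min(d^*(\cdot,A),T)$ is admissible. It resolves $(x,y)$ if $y\in A$ and no other state of $N(x,T)$ is in $A$, which has probability at least $1/(4\nu)$.

With $k$ independent sets, a pair is left unresolved with probability at most $e^{-k/4\nu}$. This event depends on at most $\nu+1$ states, and each state affects at most $(\nu+1)w$ pairs. The Lovász local lemma applies once $e^{1-k/4\nu}(\nu+1)^2w\le1$. ∎

### 4.2 Intermediate Range

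**Lemma 2.** *Under Assumption 2, for $r\ge\delta$, a $\delta$-net can be coloured with $K^{2\lceil\log(1+r/\delta)\rceil}$ colours so that no $N(z,r)$ contains two landmarks of the same colour.*

*Proof.* If $c,c'\in N(z,r)$ and $c''$ covers $z$, then $c''\in N(c,r+\delta)$ and $c'\in N(c'',r+\delta)$. Given $c$, Proposition 1 bounds the number of such $c'$, including $c$ itself, by the stated number of colours. Colour greedily. ∎

**Lemma 3.** *Under Assumption 2, let $\delta\ge T^2$ be a perfect square. The pairs with $3\delta\le d^*(x,y)\le3\delta^2$ are resolved by $2K^4\lceil10\log K\rceil$ admissible functions.*

*Proof.* Take a $\delta$-net and apply Lemma 2 twice. With $r=2\delta$, each landmark receives one of $K^4$ *colours*. With $r=3\delta^2+\delta$, it receives one of at most $K^{2\log\delta+6}\le\delta^{5\log K}$ *labels*.

Write each label as a vector of $\lceil10\log K\rceil$ entries in $\{1,\dots,\sqrt\delta\}$, and for each entry $t$ append the entry $\sqrt\delta+1-t$. Call the result $\lambda(c)$. Of two different labels, each now exceeds the other in some entry. For each colour $\gamma$ and entry $i$, define
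$$f_{\gamma,i}(z)=\max_{c\text{ of colour }\gamma}\Bigl(T\lambda_i(c)-\bigl(d^*(c,z)-\delta\bigr)^+\Bigr)^+ .$$
This is admissible by the triangle inequality. Since $T\lambda_i(c)\le\delta$, a landmark contributes at $z$ only if $d^*(c,z)<2\delta$. At most one landmark of each colour does so.

Given a pair $(x,y)$, let $c$ cover $x$ and have colour $\gamma$. Then $f_{\gamma,i}(x)\ge T\lambda_i(c)\ge T$ for all $i$, so the pair is resolved unless some $c'$ of colour $\gamma$ contributes at $y$. In that case $c'\ne c$, because $d^*(x,y)\ge3\delta$. Both landmarks lie in $N(y,3\delta^2+\delta)$, so their labels differ. An entry with $\lambda_i(c)>\lambda_i(c')$ resolves the pair. ∎

### 4.3 Long Range

We use Corollary 1.11 of Bernshteyn and Yu (2023) with exponent $1/2$. It states that if all balls of radius $r\ge1$ in a connected undirected graph have at most $(r+1)^{\rho'}$ vertices, then there is a map $F$ into $\mathbb Z^{k_0}$ with
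$$c_0\sqrt{\operatorname{dist}(u,v)}\le\|F(u)-F(v)\|_\infty\le\operatorname{dist}(u,v),\tag{1}$$
where $k_0$ and $c_0>0$ depend only on $\rho'$.

**Lemma 4.** *Under Assumption 1, the pairs with $d^*(x,y)\ge(T\Lambda/c_0)^2$ are resolved by $2k_0$ admissible functions, where $k_0$ and $c_0$ depend only on $C$ and $\rho$.*

*Proof.* Forget the directions of the transitions, and replace each resulting edge by a path of length $\Lambda$. Between states, the distance in this graph is at least $\bar d$. A ball of radius $r$ therefore contains at most $\operatorname{vol}(2r)$ states. Each vertex of the ball is within $r$ steps, along a single subdivided edge, of the centre or of one of these states. Degrees of states are at most $C$, so the ball has at most $2r+1+(1+Cr)\operatorname{vol}(2r)$ vertices.

This bound does not involve $\Lambda$, so (1) applies with $\rho'$ depending only on $C$ and $\rho$. The functions $\pm F_i/\Lambda$ are admissible, and one of them has $f(x)-f(y)\ge c_0\sqrt{d^*(x,y)}/\Lambda$. ∎

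## 5 Theoretical Analysis

### 5.1 Upper Bounds

**Theorem 1 (Dimension sufficient for local accuracy).** *Let $\alpha=1$ and let $R$ be a positive integer. There is an $(R,0)$-accurate model of dimension*

*(i) $O(1+\log\Lambda)$ under Assumption 1;*

*(ii) $O(1+\log\log2\Lambda)$ under Assumption 2.*

*The implied constants depend only on $R$ and on the constants in the assumption.*

*Proof.* Lemma 4 handles distances of at least $L=(T\Lambda/c_0)^2$. For (i), apply Lemma 1 to the remaining pairs with $w=2\operatorname{vol}(L)$. For (ii), apply Lemma 1 to distances up to $3T^2$, and Lemma 3 with $\delta=T^2,T^4,T^8,\dots$ until $3\delta^2\ge L$. ∎

**Consequence for the hierarchy.** Take an integer $\delta$, $\kappa\ge3$, $R=\kappa\delta$, a dataset that visits every state, and untruncated candidate sets. For the models above, Theorem 1 of Steccanella et al. (2026b) shows that the hierarchical estimate satisfies $d^*\le\hat d_H\le3d^*+4\delta$ on all pairs.

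**Other values of $\alpha$.** Divide $\phi$ by $\alpha$ and pad it with zeros to dimension $k\lceil R/(\alpha\varepsilon)\rceil$. The new prediction lies between $1$ and $1+\varepsilon/R$ times the old one. Theorem 1 thus gives $(R,\varepsilon)$-accurate models for every fixed $\alpha$ and $\varepsilon>0$.

**An easier case.** Suppose growth remains polynomial after directions are forgotten, as in a grid maze with one-way doors. Then (1), applied without subdivision, resolves all pairs beyond a constant undirected distance, and Lemma 1 resolves the rest. The dimension is constant. A lower bound must therefore use environments that grow slowly along directed paths but quickly along undirected ones.

### 5.2 Lower Bounds

**Proof idea.** Consider many one-way shortcuts $a_v\to b_v$. The vectors $\phi(a_v)$ and $\phi(b_v)$ span a box in latent space. If the boxes of $v$ and $w$ meet, the model predicts a short route from $a_v$ to $b_w$. Local accuracy therefore forces most boxes apart.

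On the other hand, short routes from $a_v$ to $b_w$ and from $a_w$ to $b_v$ force the two boxes close together. We add such routes along the edges of an expander. A short trajectory can use only one shortcut, so neighbourhoods stay small, yet the boxes must satisfy all the constraints together. Under Assumption 1, we can add enough routes to limit each coordinate to a constant number of bits about $v$.

Under Assumption 2 fewer routes are available, and a coordinate can carry many bits. To do so it must jump upwards across some shortcuts, and it then cannot exclude false shortcuts nearby. We nest $\Theta(\log\log n)$ expanders and find a sequence of regions in which one more coordinate becomes unusable for each level of nesting.

**Theorem 2 (Dimension necessary for local accuracy).** *Fix $\alpha\in(0,1]$, $\varepsilon\ge0$ and $R\ge3+2\varepsilon$.*

*(i) For every integer $q\ge1$, there are arbitrarily large environments with at most three transitions from each state and $\operatorname{vol}(r)\le12r^{1+1/q}$, in which every $(R,\varepsilon)$-accurate model has dimension $\Omega(\log n)$.*

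*(ii) There are arbitrarily large environments satisfying Assumption 2 with $K=1020$, in which every $(R,\varepsilon)$-accurate model has dimension $\Omega(\log\log n)$.*

The proof is in Appendices A.1–A.3. Since $\Lambda<n$, both parts match Theorem 1. For $\delta\ge1$, the condition on $R$ follows from the threshold condition $\kappa\delta\ge3\delta+3\varepsilon$ under which the hierarchy is analysed.

### 5.3 Comparison with Flat Models

**Theorem 3 (Dimension without the hierarchy).** *Fix $D\ge2/\alpha$. Distortion $D$ is achievable in dimension $n$ in every environment, and in dimension $O(K^8\log n)$ under Assumption 2. Dimension $\Omega(n)$ is necessary in some environments with $\operatorname{vol}(r)\le18r$. Dimension $\Omega(\log n)$ is necessary in some environments satisfying Assumption 2 with $K=1020$.*

The proof is in Appendix A.4. The first example there also falls under the easier case of Section 5.1. On that environment, the hierarchy reduces the dimension from $\Omega(n)$ to a constant.

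## 6 Conclusion

In both classes we considered, hierarchical distance decomposition reduces the worst-case latent dimension exponentially. The dimension that remains is governed by the cost of undoing an action, and it can be unbounded even when every landmark graph has bounded degree.

The results concern the existence of encoders, so they do not show that training will find one. They also do not count the memory of the landmark table. The lower bounds are proved for $d_{\rm simple}$, and the constants in Theorem 2(ii) are far too large to matter at benchmark sizes. It remains open whether another head satisfying the triangle inequality attains constant dimension under Assumption 2.

## Appendix A: Proofs

### A.1 Corridors, Boxes and Expanders

A *corridor* has states $0,\dots,3\ell-1$, with transitions in both directions between consecutive states. For each *index* $0\le v<\ell$, put $a_v=v$ and $b_v=2\ell+v$. A *shortcut* is an added transition $a_v\to b_w$. A path of length at most $\ell$ uses at most one shortcut, because returning from a $b$-state to an $a$-state takes more than $\ell$ steps. A *block* is a set of integers of the form $[j4^t,(j+1)4^t)$.

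**Lemma 5.** *Suppose that, for each block of indices, the indices joined to it by a shortcut in either direction lie in at most 25 blocks of the same size. Then Assumption 2 holds with $K=1020$.*

*Proof.* An interval of the corridor of length $r$ has $\bar d$-diameter at most $r$. If $2r<1$, then $N(x,2r)=\{x\}$. If $4r\ge\ell$, twelve such intervals cover the corridor.

Otherwise $[x-2r,x+2r]$ does not contain both $a$-states and $b$-states, and its indices lie in two blocks of size $4^t\in[4r,16r)$. So $N(x,2r)$ lies in the union of this interval and the $2r$-neighbourhoods, along the corridor, of 50 blocks. These are 51 intervals of length at most $20r$. ∎

Now fix an $(R,\varepsilon)$-accurate model of dimension $k$ with $R\ge3+2\varepsilon$, and put $\beta=(1+\varepsilon)/\alpha$. Every transition has $d_\phi\le1+\varepsilon$, so every coordinate $f$ satisfies
$$f(x)-f(y)\le\beta\,d^*(x,y).\tag{2}$$
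A *site* is an index $v$ with a shortcut $a_v\to b_v$. Let $I_f(v)$ be the closed interval with endpoints $f(a_v)$ and $f(b_v)$. By (2), for sites $v,w$,
$$d^*(a_v,b_w)\le t\ \text{ and }\ d^*(a_w,b_v)\le t\quad\Longrightarrow\quad\operatorname{dist}\bigl(I_f(v),I_f(w)\bigr)\le\beta t.\tag{3}$$

Let $W$ be a set of sites. Call $f$ *blind* on $W$ if $f(a_v)\le f(b_w)$ for all $v,w\in W$, and *live* otherwise. Let $\mu_f$ be a median of the $2|W|$ numbers $f(a_v),f(b_v)$ with $v\in W$. Define $X_f(v)$ so that $\mu_f+X_f(v)$ is the point of $I_f(v)$ nearest to $\mu_f$.

Probabilities refer to a uniform $v\in W$. At most $|W|$ endpoints exceed $\mu_f$, so $\Pr[\min I_f>\mu_f]+\Pr[\max I_f>\mu_f]\le1$. This inequality and its mirror image give
$$\Pr[X_f>0]\le\Pr[\max I_f\le\mu_f],\qquad\Pr[X_f<0]\le\Pr[\min I_f\ge\mu_f].\tag{4}$$

**Lemma 6.** *For every nonempty set $W$ of sites,*
$$\log\frac{|W|}{\operatorname{vol}(R+\varepsilon)}\le2\sum_{f\text{ live on }W}\mathbb E\log\bigl(4+|X_f|\bigr).$$

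*Proof.* Suppose $v,w\in W$ have $\lfloor X_f(v)\rfloor=\lfloor X_f(w)\rfloor$ for every live $f$. For each live $f$, the intervals $I_f(v)$ and $I_f(w)$ are then within distance 1, so
$$\bigl(f(a_v)-f(b_w)\bigr)^+\le\bigl(f(a_v)-f(b_v)\bigr)^++1+\bigl(f(a_w)-f(b_w)\bigr)^+ .$$
This also holds for blind $f$, since the left side is zero. Applying $h$ gives $d_\phi(a_v,b_w)\le3+2\varepsilon\le R$, and hence $d^*(a_v,b_w)\le R+\varepsilon$.

The vector $(\lfloor X_f\rfloor)_{f\text{ live}}$ therefore takes each value at most $\operatorname{vol}(R+\varepsilon)$ times. Its entropy is at least the left side of the claim, and at most the sum of the entropies of its entries. Finally, $\sum_{z\in\mathbb Z}(|z|+3)^{-2}<1$, so Gibbs' inequality bounds the entropy of an integer variable $Z$ by $2\,\mathbb E\log(|Z|+3)$. ∎

**Expanders.** The Margulis graph on $\mathbb Z_N^2$ joins $(x,y)$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. This 8-regular multigraph has second eigenvalue at most $5\sqrt2$, by the theorem of Gabber and Galil (Hoory et al., 2006, Theorem 8.2).

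Take $N=2^s$. Identify $(x,y)$ with the $s$-digit base-4 number whose $t$-th most significant digit is $2x_t+y_t$, where $x_t,y_t$ are the $t$-th least significant bits. The resulting graph on $\{0,\dots,4^s-1\}$ has two properties.

- **(E1)** Every set $A$ of at most half the vertices has at least $|A|/3$ edges to its complement, since $(8-5\sqrt2)/2>1/3$. Integrating over level sets gives $\sum_u|g(u)-\xi|\le3\sum_{uu'\in E}|g(u)-g(u')|$ for any real function $g$ with median $\xi$.
- **(E2)** The neighbours of a block lie in at most 8 blocks of the same size. Indeed, blocks correspond to residue classes modulo a power of 2, and each of the eight affine maps sends a residue class to a residue class.

### A.2 Proof of Theorem 2(i)

**Construction.** Let $G$ be the expander on $m$ vertices, where $m$ is a power of 4. For each vertex $v$, list all vertices in order of distance from $v$, and let $r_v(w)\in\{0,\dots,m-1\}$ be the position of $w$. Then $r_v(v)=0$ and $r_v(w)<9^{\operatorname{dist}_G(v,w)}$.

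Put $\ell=3m^{q+1}$ and $\sigma(v)=3m^qv$. For every ordered pair $(v,w)$, including $v=w$, add the shortcut
$$a_{\sigma(v)+r_v(w)^q}\;\longrightarrow\;b_{\sigma(w)+r_w(v)^q}.$$
Each state is an endpoint of at most one shortcut.

**Growth.** The shortcut endpoints form groups, one after each $a_{\sigma(v)}$ and each $b_{\sigma(v)}$, separated by more than $2m^q$. For $1\le r\le m^q$, the interval $[x-r,x+r]$ meets at most one group, so it contains at most $1+(2r)^{1/q}$ endpoints. Hence
$$|N(x,r)|\le(2r+1)\bigl(2+(2r)^{1/q}\bigr)\le12r^{1+1/q}.$$
For $r>m^q$, the same bound follows from $n=9m^{q+1}$.

**Dimension.** Let $W$ consist of the sites $\sigma(v)$, which we identify with the vertices of $G$. Fix a coordinate $f$ and an integer $s\ge0$, and put $t_s=2\cdot9^{2qs}$. If $\operatorname{dist}_G(v,w)\le2s$, then $d^*(a_{\sigma(v)},b_{\sigma(w)})\le t_s$.

By (3), the sets $\{X_f>\beta t_s\}$ and $\{\max I_f\le\mu_f\}$ are therefore at distance more than $2s$ in $G$. Their $s$-neighbourhoods are disjoint, so one of these neighbourhoods has at most $m/2$ vertices. By (E1), that neighbourhood grew by a factor of at least $25/24$ at each step. By (4), the first of the two sets is no larger than the second, so it has probability at most $\frac12(24/25)^s$. The lower tail is symmetric, giving $\Pr[|X_f|>\beta t_s]\le(24/25)^s$. Thus
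$$\mathbb E\log(4+|X_f|)\le\log(4+2\beta)+\sum_{s\ge0}(24/25)^s\log\frac{t_{s+1}}{t_s}=\log(4+2\beta)+50q\log9 .$$
Lemma 6 now gives $k=\Omega(\log m)=\Omega(\log n)$. ∎

### A.3 Proof of Theorem 2(ii)

We first combine many expanders into one graph of bounded degree. Let $G_1,\dots,G_j$ be expanders as above, on vertex sets $V_1,\dots,V_j$. The graph $\Gamma(G_1,\dots,G_j)$ has vertex set $V=V_1\times\dots\times V_j$, and we call $v_l$ the $l$-th *digit* of $v$. An edge moves a single digit $v_l$ along an edge of $G_l$. The move is allowed if $l=1$, or if $v_{l-1}$ is even and $v_1,\dots,v_{l-2}$ are all odd.

This is the move rule of the Chinese rings puzzle. At most two digits can move at any vertex, so the degree is at most 16. A *parity class* is a subset of $V$ obtained by fixing the parity of every digit. For $g:V\to\mathbb R$, put
$$\mathcal E(g)=\frac1{|V|}\sum_{vw\in E(\Gamma)}|g(v)-g(w)| .$$

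**Lemma 7.** *For every $g$ there is $\xi\in\mathbb R$ such that the mean of $|g-\xi|$ on each parity class, and hence on $V$, is at most $50^j\mathcal E(g)$.*

*Proof.* We use induction on $j$. The case $j=0$ is a single vertex. For $u\in V_j$, let $e_u=\mathcal E(g(\cdot,u))$, computed in $\Gamma(G_1,\dots,G_{j-1})$, and let $\xi_u$ be the number given by induction.

Digit $j$ can move exactly when the lower digits lie in one parity class $P$, which has density $2^{1-j}$. So $\mathcal E(g)=\bar e+e'$, where $\bar e$ is the mean of the $e_u$ and
$$e'=\frac{2^{1-j}}{|V_j|}\sum_{uu'\in E(G_j)}\mathbb E_{z\in P}|g(z,u)-g(z,u')| .$$
Averaging the triangle inequality over $P$ gives
$$|\xi_u-\xi_{u'}|\le50^{j-1}(e_u+e_{u'})+\mathbb E_{z\in P}|g(z,u)-g(z,u')| .$$
Let $\xi$ be a median of the $\xi_u$. By (E1),
$$\mathbb E_u|\xi_u-\xi|\le3\bigl(8\cdot50^{j-1}\bar e+2^{j-1}e'\bigr)\le24\cdot50^{j-1}\mathcal E(g).$$
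A parity class uses half the values of $u$. The mean of $|g-\xi|$ on it is therefore at most $2\,\mathbb E_u\bigl[50^{j-1}e_u+|\xi_u-\xi|\bigr]\le50^j\mathcal E(g)$. ∎

**Construction.** Put $M=10^6$, $n_0=1$, and $n_l=4^{M^l}$ for $1\le l\le m$. Let $G_l$ be the expander on $n_l/n_{l-1}$ vertices, and let $\Gamma=\Gamma(G_1,\dots,G_m)$. Identify $(v_1,\dots,v_m)$ with the index $\sum_lv_ln_{l-1}$ in a corridor with $\ell=n_m$. Add the shortcut $a_v\to b_w$ whenever $v=w$ or $vw\in E(\Gamma)$. Every index is then a site.

**Sparsity.** Consider a block of size $4^t$ with $n_{l-1}\le4^t<n_l$. It fixes the digits above $l$ and restricts digit $l$ to a block of $V_l$. Moves of lower digits stay inside it.

Of the other digits, at most three can move anywhere in the block: digit $l$, digit $l+1$, and the digit following the lowest even digit above $l$. By (E2), each leads to at most 8 blocks of the same size. Together with the block itself this makes 25, so Lemma 5 applies.

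**Choosing a region.** We show that $k\ge m/2$ for all large $m$. This proves the theorem, since $n=3\cdot4^{M^m}$. Suppose instead that $k<m/2$.

A block has *level* $i$ if its size is $n_i$. Call such a block *good* if at least $m-i$ coordinates are blind on it. The block of level $m$ is good. Let $W$ be a good block of least level $i$, and note that $i\ge m-k>m/2$.

A coordinate that is blind on $W$ is blind on every sub-block. The minimality of $i$ therefore gives, for $j\ge1$:

> (∗) On each sub-block of $W$ of level $i-j$, at most $j-1$ of the coordinates that are live on $W$ are blind.

We also need the following bound.

> (∗∗) If $f$ is live on a block $Q$, then the values $f(a_v),f(b_v)$ for $v\in Q$ lie in an interval of length $2\beta|Q|$.

To see this, note that by (2) the $a$-values and the $b$-values each span an interval of length at most $\beta(|Q|-1)$. Some $a$-value exceeds some $b$-value, because $f$ is live. Also $f(a_v)\le f(b_v)+\beta$. The gap between the two intervals is thus at most $\beta$.

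**Tail bounds.** Put $i_0=\lfloor m/4\rfloor$, $J=i-i_0>m/4$, and $\theta_j=n_{i-j}^2$ for $0\le j\le J$. Take $m$ large enough that $n_{i_0}\ge4\beta$. Let $f$ be live on $W$. By (∗∗), $|X_f|\le\theta_0$.

Fix $1\le j\le J$, and write $n'=n_{i-j}$ and $\theta=\theta_j$. The sub-blocks of $W$ of level $i-j$ are indexed by the digits $v_{i-j+1},\dots,v_i$, so they are the vertices of
$$\Gamma'=\Gamma(G_{i-j+1},\dots,G_i).$$
Blocks adjacent in $\Gamma'$ contain sites adjacent in $\Gamma$, because the lower digits can be chosen to allow the move. Let $z_f$ be the fraction of these blocks on which $f$ is blind.

Let $\psi$ equal 0 up to $\mu_f+\theta/4$, equal 1 from $\mu_f+3\theta/4$ onwards, and be linear in between. For a sub-block $Q$ with first index $v_Q$, define $g(Q)=\psi(f(a_{v_Q}))$.

Put $p=\Pr[X_f>\theta]$. At least a fraction $p$ of the sites have $f(a_v)>\mu_f+\theta$. By (4), at least a fraction $p$ have $f(a_v)\le\mu_f$. Within a sub-block, $f(a_v)$ varies by at most $\beta n'\le\theta/4$. So $g$ takes each of the values 0 and 1 on at least a fraction $p$ of the sub-blocks, and $\mathbb E|g-\xi|\ge p$ for every $\xi$.

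If $Q,Q'$ are adjacent and $f$ is live on both, then (3) with $t=1$ and (∗∗) give $|f(a_{v_Q})-f(a_{v_{Q'}})|\le5\beta n'$. Hence $|g(Q)-g(Q')|\le10\beta/n'$. Every other edge touches a block on which $f$ is blind, and contributes at most 1. Since degrees are at most 16,
$$\mathcal E(g)\le16z_f+80\beta/n' .$$
Lemma 7 gives $p\le50^j(16z_f+80\beta/n')$. The lower tail is symmetric. By (∗), the $z_f$ sum to at most $j-1$, so
$$\sum_{f\text{ live on }W}\Pr\bigl[|X_f|>\theta_j\bigr]\le50^j\Bigl(32(j-1)+\frac{160k\beta}{n_{i_0}}\Bigr).\tag{5}$$

**Counting.** Since $\log(4+\theta_j)\le5M^{i-j}$, every live $f$ satisfies
$$\mathbb E\log(4+|X_f|)\le5M^{i-J}+\sum_{j=1}^J5M^{i-j+1}\Pr\bigl[|X_f|>\theta_j\bigr].$$
Insert this and (5) into Lemma 6, and divide by $\log|W|=2M^i$. With $\tau=50/M$, we obtain
$$1-\frac{\log\operatorname{vol}(R+\varepsilon)}{2M^i}\le5kM^{-J}+\frac{8000\,\tau}{(1-\tau)^2}+\frac{40000\,k\beta}{(1-\tau)\,n_{i_0}} .$$
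By Proposition 1, $\operatorname{vol}(R+\varepsilon)$ is bounded independently of $m$, so the left side tends to 1 as $m\to\infty$. On the right, the middle term is below $0.41$ and the other two tend to 0. This is a contradiction for large $m$. ∎

### A.4 Proof of Theorem 3

**Upper bounds.** It suffices to find admissible functions such that every pair has $f(x)-f(y)\ge d^*(x,y)/2$ for some $f$, and then to multiply them by $2/\alpha$. The $n$ functions $d^*(\cdot,y)$ always have this property.

Under Assumption 2 we use distances to colour classes of nets, as in the symmetric case (Neiman, 2016). For each $\delta=2^j/4$ with $0\le j\le\log n$, colour a $\delta$-net by Lemma 2 with $r=9\delta$. Take the function $d^*(\cdot,A)$ for each of the at most $K^8$ colour classes $A$.

Suppose $4\delta\le d^*(x,y)<8\delta$, and let $c\in A$ cover $y$. Then $c$ is the only member of $A$ in $N(x,9\delta)$, so
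$$d^*(x,A)-d^*(y,A)\ge d^*(x,c)-\delta\ge d^*(x,y)-2\delta\ge d^*(x,y)/2 .$$

**A lower-bound criterion.** Suppose that pairs $(x_i,y_i)$, $1\le i\le m$, satisfy
$$d^*(x_i,y_i)+d^*(x_j,y_j)>\frac D\alpha\bigl(d^*(x_i,y_j)+d^*(x_j,y_i)\bigr)\qquad(i\ne j).\tag{6}$$
In a model of distortion $D$, every coordinate satisfies $f(x)-f(y)\le(D/\alpha)d^*(x,y)$. For each $i$, some coordinate has $f(x_i)-f(y_i)\ge d^*(x_i,y_i)$. If one coordinate served both $i$ and $j$, adding its two inequalities and regrouping would contradict (6). The dimension is therefore at least $m$.

**Linear growth.** This example adapts Kelly (1981). Take $m\ge2$ and a corridor with $\ell=\lceil Dm/\alpha\rceil$. Add states $x_1,\dots,x_m$, $y_1,\dots,y_m$, $u_2,\dots,u_m$ and $w_1,\dots,w_{m-1}$. Add the following transitions wherever both ends exist:
$$a_i\to x_i,\qquad x_i,u_i\to u_{i+1},\qquad x_i,w_i\to w_{i-1},\qquad u_i,w_i\to y_i,\qquad y_i\to b_i .$$
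For $i\ne j$ we have $d^*(x_i,y_j)\le m$. A path from $x_i$ to $y_i$ must cross the corridor from a $b$-state to an $a$-state, so $d^*(x_i,y_i)>\ell$. Thus (6) holds, with $m=\Omega(n)$.

To bound the growth, map each corridor state to its residue modulo $2\ell$, and each new state to its subscript. Each residue receives at most six states, and a transition changes the residue by at most one. Balls of radius $r\ge1$ therefore have at most $6(2r+1)\le18r$ states, even when directions are forgotten.

**Sparse landmarks.** Take an integer $t>2D/\alpha+1$ and a corridor with $\ell=t^m+1$. Write $x_i=a_{t^i}$ and $y_i=b_{t^i}$ for $0\le i\le m$. Add the shortcuts $x_i\to y_{i-1}$ and $x_{i-1}\to y_i$ for $1\le i\le m$.

Every shortcut joins two different powers of $t$, so $d^*(x_i,y_i)\ge t^i-t^{i-1}$ for $i\ge1$. For $1\le j<i$, both $d^*(x_i,y_j)$ and $d^*(x_j,y_i)$ are at most $t^{i-1}$. Thus (6) holds, with $m=\Omega(\log n)$.

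A block that does not contain 0 contains at most one power of $t$, so it is joined to at most two indices. A block that contains 0 is joined only to itself and to the next power of $t$. Lemma 5 therefore applies. ∎
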